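\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Cmin}{\mathcal{C}_{\min}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{One Coordinate Suffices: A Short Proof of the\\
Matching Lower Bound for Sparse Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sparse linear bandit, the mean reward depends on only $s$ of the $d$
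features of an action. Jang, Zhang and Jun (2022) settled the regret over $n$
rounds in the data-poor regime, up to logarithms, with a lower bound of order
$\kappa^{-2/3}s^{2/3}n^{2/3}$, where $\kappa$ measures how well the action set
can be explored. Their proof symmetrizes the algorithm and then carries out a
long combinatorial analysis. We give a one-page proof that uses only the chain
rule for relative entropy and Pinsker's inequality. The idea is to sample the
support with replacement and delete one sample. The resulting bound has an
explicit constant and holds under weaker conditions on $s$ and $d$. We also make
a necessary correction to the original statement at short horizons.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sequential decision problems often come with many more features than rounds,
and learning is possible only because few of the features matter. Sparse linear
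bandits are the basic model of this situation. With $d$ features, sparsity $s$
and horizon $n$, the worst-case regret over all action sets is of order
$\sqrt{sdn}$ up to logarithms~\cite{aps12,ls20}, which is no use when $d$ is
large.

\citet{hlw20} showed that the polynomial dependence on $d$ disappears if some
distribution over the actions has a covariance matrix with smallest eigenvalue
at least $\kappa^2$. Their upper bound grows as $s^{2/3}n^{2/3}$, but their
lower bound only as $s^{1/3}n^{2/3}$. \citet{jzj22} proved that the correct rate
is $\kappa^{-2/3}s^{2/3}n^{2/3}$. Their upper bound, based on the
\textsc{PopArt} estimator, already has a short proof. Their matching lower
bound~\cite[Theorem~5]{jzj22} takes up most of their appendix. It requires a
reduction to symmetric algorithms, an auxiliary support estimator, a martingale
bound on likelihood ratios, second moments over constrained permutations, and
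binomial and hypergeometric estimates. We know of no other proof. Is this
machinery needed for the extra factor $s^{1/3}$?

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
 & Lower bound & Assumptions & Changed\\
\midrule
\citet{hlw20} & $\min\{\kappa^{-2/3}s^{1/3}n^{2/3},\sqrt{dn}\}$ & & $s-1$\\[3pt]
\citet{jzj22} & $\kappa^{-2/3}s^{2/3}n^{2/3}$ & $s>2000$, \ $d\ge (s+1)^2$, & $\Theta(s)$\\
 & & $n>8\kappa s^2$, \ $d\ge n^{1/3}s^{4/3}\kappa^{-4/3}$ & \\[3pt]
Corollary~\ref{cor:main} & $\kappa^{-2/3}s^{2/3}n^{2/3}$ & $s\ge2$, \ $d\ge 4s$, & $1$\\
 & & $d\ge n^{1/3}s^{1/3}\kappa^{-4/3}$ & \\
\bottomrule
\end{tabular}
\caption{Regret lower bounds, up to constants, for bounded mean rewards and
$n\ge s^2/\kappa^2$ (see Remark~\ref{rem:short} for smaller $n$). The last column
counts the coordinates in which the two parameters compared by the proof differ.}
\label{tab:results}
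\end{table}

In this paper we show that it is not.

\textbf{First} (Section~\ref{sec:proof}), we prove the lower bound in three short
steps, on the original action set of \citet{hlw20}. Both earlier proofs compare
parameters that differ in order $s$ coordinates. We change one coordinate and
recover the factor $s$ by linearity of expectation. This kind of argument goes
back to \citet{assouad83} and, for bandits, to \citet{acfs02}. Our contribution
is to show that it gives the sharp rate here, and to choose a prior and a
statistic for which no counting is left to do.

\textbf{Second} (Section~\ref{sec:recover}), we deduce the theorem of
\citet{jzj22} under weaker assumptions; see Table~\ref{tab:results}. As printed,
that theorem allows horizons so short that its bound exceeds the largest possible
regret. We obtain it wherever it can hold, and prove the best possible
substitutes elsewhere.

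Appendix~\ref{sec:related} discusses related work and the origin of each
ingredient.

\section{Problem Definition and Preliminaries}
\label{sec:prelim}

\paragraph{Sparse linear bandits.}
A learner knows a finite action set $\cA\subset[-1,1]^d$. In round
$t=1,\dots,n$ it picks $A_t\in\cA$, using past observations and possibly internal
randomness, and observes $r_t=\inner{\theta}{A_t}+\eta_t$. The $\eta_t$ are
independent standard Gaussians, so the noise level is $\sigma=1$. The unknown
$\theta\in\RR^d$ is $s$-sparse, meaning $\|\theta\|_0\le s$. The regret and the
reward scale are
\[
\Reg(n)=n\max_{a\in\cA}\inner{\theta}{a}-\sum_{t=1}^n\inner{\theta}{A_t},
\qquad
R_{\max}=\max_{a\in\cA}|\inner{\theta}{a}|.
\]
For a fixed algorithm, $\PP_\theta$ and $\EE_\theta$ refer to the law of the
history $(A_t,r_t)_{t=1}^n$ under $\theta$. As in the proofs
of~\cite{hlw20,jzj22}, lower bounds concern the expected regret.

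\paragraph{Geometry of the action set.}
For a distribution $\mu$ on $\cA$ let $Q(\mu)=\sum_a\mu(a)aa^\top$. The
quantities introduced in~\cite{hlw20} and~\cite{jzj22} are, respectively,
\[
\Cmin=\max_\mu\lambda_{\min}(Q(\mu)),
\qquad
H_*^2=\min_{\mu:\,Q(\mu)\succ0}\ \max_j\,(Q(\mu)^{-1})_{jj}.
\]

\paragraph{Two standard facts.}
The first is the divergence decomposition~\cite[Lemma~15.1]{ls20}: for any
algorithm and any $\theta,\theta'\in\RR^d$,
\begin{equation}\label{eq:kl}
\KL(\PP_{\theta'}\,\|\,\PP_\theta)
=\frac12\,\EE_{\theta'}\sum_{t=1}^n\inner{\theta-\theta'}{A_t}^2 .
\end{equation}
Indeed, with $\Delta_t=\inner{\theta-\theta'}{A_t}$, the log-likelihood ratio
under $\theta'$ is $\sum_t(\Delta_t^2/2-\Delta_t\eta_t)$, and $\Delta_t\eta_t$ has
mean zero. The second is Pinsker's inequality~\cite[Lemma~2.5]{tsybakov09}: for
probability measures $\PP,\PP'$ and a random variable $Z\in[0,1]$,
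\begin{equation}\label{eq:pinsker}
\EE Z\le \EE'Z+\sqrt{\KL(\PP'\,\|\,\PP)/2}.
\end{equation}
This is the usual inequality for the event $\{Z>u\}$, integrated over
$u\in[0,1]$.

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$, and $e_j$ for the $j$-th standard basis vector.
The $j$-th coordinate of $A_t$ is $A_{t,j}$.

\section{Matching lower bound}
\label{sec:lower}

We use the action set $\cA=\cI\cup\cH$ of \citet{hlw20}, where
\begin{equation}\label{eq:actions}
\cI=\bigl\{a\in\{-1,0,1\}^d:\ \|a\|_0=s-1,\ a_d=0\bigr\},
\qquad
\cH=\{-\kappa,\kappa\}^{d-1}\times\{1\}.
\end{equation}
Actions in $\cH$ probe all coordinates at once, and the last coordinate will
charge a price $B$ for this. Let $T(\cH)=\sum_{t=1}^nA_{t,d}$ be the number of
rounds spent in $\cH$.

\begin{theorem}\label{thm:main}
Let $s\ge2$, $d\ge4s$ and $n\ge1$ be integers, and let $\kappa\in(0,1]$ and
$B>0$. The action set~\eqref{eq:actions} has $\Cmin^{-1}\le\kappa^{-2}$, and for
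every algorithm there is an $s$-sparse $\theta$ with $R_{\max}\le2B$ and
\[
\EE_\theta\Reg(n)\ge\frac{L}{24},
\qquad\text{where}\quad
L=\min\Bigl\{Bn,\ \ B^{1/3}\kappa^{-2/3}s^{2/3}n^{2/3},\ \ \sqrt{sdn}\Bigr\}.
\]
\end{theorem}

\paragraph{Deleting one spike.}
We hide $s-1$ spikes of height $\epsilon$ at independent random coordinates. If
the first spike is deleted, a learner with small regret puts little weight on its
location. It would then hardly notice the spike being restored, so it misses a
constant fraction of that spike's reward. The same is true of every spike. We
allow spikes to coincide, because then the remaining ones say nothing at all
about the location of the first.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\paragraph{Construction.}
The uniform distribution on $\cH$ has
$Q=\mathrm{diag}(\kappa^2,\dots,\kappa^2,1)$, so $\Cmin\ge\kappa^2$. Put
$\epsilon=L/(sn)$. The three terms in the definition of $L$ give, in order,
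\begin{equation}\label{eq:eps}
s\epsilon\le B,\qquad \epsilon^2\kappa^2L\le B,\qquad \epsilon^2sn\le d .
\end{equation}
Let $\Theta$ be the set of vectors $\epsilon(e_{j_1}+\dots+e_{j_k})-Be_d$ with
$0\le k\le s-1$ and $j_1,\dots,j_k\in[d-1]$, repetitions allowed. Such a vector
is $s$-sparse and has $R_{\max}\le k\epsilon+B\le2B$. Its best mean reward is
$k\epsilon$, attained by any action in $\cI$ that equals $1$ at $j_1,\dots,j_k$.
Its regret is therefore
\begin{equation}\label{eq:regret}
\Reg(n)=\epsilon\sum_{i=1}^k\sum_{t=1}^n(1-A_{t,j_i})+B\,T(\cH),
\end{equation}
a sum of nonnegative terms. Suppose, for a contradiction, that
$\EE_\theta\Reg(n)<L/24$ for all $\theta\in\Theta$. Then also
$\EE_\theta T(\cH)\le L/(24B)$ for all $\theta\in\Theta$.

Draw $J_1,\dots,J_{s-1}$ independently and uniformly from $[d-1]$, and set
\[
\theta=\epsilon\sum_{i=1}^{s-1}e_{J_i}-Be_d,
\qquad
\theta'=\theta-\epsilon e_{J_1},
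\qquad
Z=\frac1n\sum_{t=1}^nA_{t,J_1}^2\in[0,1].
\]
Both $\theta$ and $\theta'$ lie in $\Theta$. Let $\PP$ and $\PP'$ be the joint
laws of the indices and the history when the rewards are generated by $\theta$
and by $\theta'$, respectively.

\paragraph{Step 1: $Z$ is small without the spike.}
The vector $\theta'$ depends only on $J_2,\dots,J_{s-1}$, so under $\PP'$ the
history is independent of $J_1$. The average of $a_j^2$ over $j\in[d-1]$ is
$\frac{s-1}{d-1}\le\frac sd$ for $a\in\cI$, and is $\kappa^2$ for $a\in\cH$.
Hence
\[
\EE'Z\le\frac sd+\frac{\kappa^2}{n}\,\EE'T(\cH)
\le\frac sd+\frac{\kappa^2L}{24Bn}.
\]
Since $d\ge4s$ and $L\le Bn$, this gives $\EE'Z\le7/24$. By~\eqref{eq:eps}, it
also gives $n\epsilon^2\,\EE'Z\le25/24$.

\paragraph{Step 2: restoring the spike.}
The indices have the same law under $\PP$ and $\PP'$. Conditioning on them and
applying~\eqref{eq:kl} yields $\KL(\PP'\,\|\,\PP)=\frac12n\epsilon^2\,\EE'Z$. So
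by~\eqref{eq:pinsker},
\[
\EE Z\le\EE'Z+\frac12\sqrt{n\epsilon^2\,\EE'Z}
\le\frac7{24}+\frac12\sqrt{\frac{25}{24}}<\frac56 .
\]

\paragraph{Step 3: summing over the spikes.}
Reordering $J_1,\dots,J_{s-1}$ changes neither their joint law nor $\theta$, so
$\EE A_{t,J_i}$ is the same for every $i$, whatever the algorithm. Now
use~\eqref{eq:regret}, the inequality $1-x\ge(1-x^2)/2$, and $s-1\ge s/2$:
\[
\EE\,\Reg(n)\ge(s-1)\,\epsilon\sum_{t=1}^n\EE[1-A_{t,J_1}]
\ge\frac{sn\epsilon}{4}\,(1-\EE Z)\ge\frac L{24}.
\]
The left side is an average of finitely many numbers $\EE_\theta\Reg(n)$, each
assumed to be below $L/24$. This contradiction proves the theorem. \qed

\subsection{The data-poor regime}
\label{sec:recover}

Write $M=\kappa^{-2/3}s^{2/3}n^{2/3}$. Theorem~5 of \citet{jzj22} assumes
\begin{equation}\label{eq:orig}
s>2000,\quad \kappa\in(0,1),\quad n>8\kappa s^2,\quad
d\ge\max\{n^{1/3}s^{4/3}\kappa^{-4/3},\,(s+1)^2\}.
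\end{equation}
It asserts that every algorithm has regret $\Omega(M)$ on some $s$-sparse
instance with $\Cmin^{-1}\le\kappa^{-2}$, $R_{\max}\le2$ and $\sigma=1$. The
assumptions of the following corollary are implied by~\eqref{eq:orig}.

\begin{corollary}\label{cor:main}
Let $s\ge2$, $n\ge1$, $\kappa\in(0,1]$ and
$d\ge\max\{n^{1/3}s^{1/3}\kappa^{-4/3},\,4s\}$. Fix any algorithm for the action
set~\eqref{eq:actions}, which has $\Cmin^{-1}\le\kappa^{-2}$.
\begin{enumerate}
\item[(i)] Some $s$-sparse $\theta$ with $R_{\max}\le2$ has
$\EE_\theta\Reg(n)\ge\min\{M,n\}/24$. For $n\ge s^2/\kappa^2$ this reads
\[
\EE_\theta\Reg(n)\ge\tfrac1{24}\,\kappa^{-2/3}s^{2/3}n^{2/3}.
\]
\item[(ii)] For $n<s^2/\kappa^2$, some $s$-sparse $\theta$ with
$R_{\max}\le2M/n$ has $\EE_\theta\Reg(n)\ge M/24$.
\end{enumerate}
\end{corollary}

\begin{proof}
The assumption on $d$ gives $\sqrt{sdn}\ge M$, and $M\le n$ holds exactly when
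$n\ge s^2/\kappa^2$. Apply Theorem~\ref{thm:main} with $B=1$ for (i), and with
$B=M/n>1$ for (ii).
\end{proof}

\begin{remark}[Short horizons]\label{rem:short}
The minimum in (i) loses nothing, and it cannot be removed. If $R_{\max}\le2$,
then $\Reg(n)\le4n$ for every algorithm. But~\eqref{eq:orig} does not bound
$M/n$: for fixed $s$, it permits $\kappa=1/n$ with $n$ and $d$ large, and then
$M=s^{2/3}n^{4/3}$. So the printed statement cannot hold with a universal
constant throughout~\eqref{eq:orig}. At any parameters in~\eqref{eq:orig} where
it does hold with a constant $c$, we must have $cM\le4n$, and then (i) proves it
with constant $\min\{1,c/4\}/24$.

Alternatively, one can keep the rate $M$ and let the rewards grow, as in (ii).
The instances in~\cite{jzj22} in fact do this, since their best mean reward is of
order $M/n$. This order is necessary, because $\Reg(n)\le2nR_{\max}$.
\end{remark}

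\begin{remark}[Comparison with the upper bound]\label{rem:match}
Whenever the middle term attains the minimum defining $L$, the action
set~\eqref{eq:actions} has $H_*^2=\Cmin^{-1}=\kappa^{-2}$
(Appendix~\ref{sec:scale}). Our bound is then $(Bs^2H_*^2n^2)^{1/3}/24$. For
horizons above a threshold, \citet[Theorem~3]{jzj22} achieve regret
$\tilde O\bigl((R_{\max}s^2H_*^2n^2)^{1/3}\bigr)$ with high probability. The two
bounds thus also agree in their dependence on the reward scale.
\end{remark}

\begin{remark}[The action set of Jang et al.]
Up to a renaming of $s$ and $d$, the action set in~\cite{jzj22}
is~\eqref{eq:actions} with $\cH$ restricted to nearly balanced sign patterns. Our
regret bound holds with the same proof for any subset of $\cH$, so it applies to
their action set too.
\end{remark}

\section{Conclusion}

The $\kappa^{-2/3}s^{2/3}n^{2/3}$ lower bound for sparse linear bandits follows
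from one application of Pinsker's inequality to two random parameters that differ
in one coordinate. The same computation gives the data-rich rate $\sqrt{sdn}$ on
the same action set. The argument does not determine the logarithmic factor in
the minimax regret. Nor does it address the question, raised in~\cite{jzj22}, of
how far $H_*^2$ governs the regret beyond a particular family of action sets.

\begin{thebibliography}{12}

\bibitem[Abbasi-Yadkori et~al.(2012)]{aps12}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Online-to-confidence-set conversions and application to sparse stochastic
bandits. In \emph{AISTATS}, 2012.

\bibitem[Arias-Castro et~al.(2013)]{acd13}
E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport.
On the fundamental limits of adaptive sensing.
\emph{IEEE Transactions on Information Theory}, 59(1), 2013. arXiv:1111.4646.

\bibitem[Assouad(1983)]{assouad83}
P.~Assouad. Deux remarques sur l'estimation.
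\emph{C. R. Acad. Sci. Paris, S\'erie I}, 296, 1983.

\bibitem[Audibert et~al.(2014)]{abl14}
J.-Y. Audibert, S.~Bubeck, and G.~Lugosi.
Regret in online combinatorial optimization.
\emph{Mathematics of Operations Research}, 39(1), 2014.

\bibitem[Auer et~al.(2002)]{acfs02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Hao et~al.(2020)]{hlw20}
B.~Hao, T.~Lattimore, and M.~Wang.
High-dimensional sparse linear bandits.
In \emph{NeurIPS}, 2020. arXiv:2011.04020.

\bibitem[Hao et~al.(2021)]{hld21}
B.~Hao, T.~Lattimore, and W.~Deng.
Information directed sampling for sparse linear bandits.
In \emph{NeurIPS}, 2021. arXiv:2105.14267.

\bibitem[Jang et~al.(2022)]{jzj22}
K.~Jang, C.~Zhang, and K.-S. Jun.
PopArt: Efficient sparse regression and experimental design for optimal sparse
linear bandits. In \emph{NeurIPS}, 2022. arXiv:2210.15345.

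\bibitem[Lattimore and Szepesv\'ari(2020)]{ls20}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Schwartz et~al.(2025)]{sfn25}
L.~Schwartz, H.~Flynn, and G.~Neu.
Sparse optimistic information directed sampling.
In \emph{NeurIPS}, 2025. arXiv:2510.24234.

\bibitem[Simchowitz et~al.(2017)]{sjr17}
M.~Simchowitz, K.~Jamieson, and B.~Recht.
The simulator: Understanding adaptive sampling in the moderate-confidence regime.
In \emph{COLT}, 2017.

\bibitem[Tsybakov(2009)]{tsybakov09}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\appendix

\section{Related work}
\label{sec:related}

\paragraph{Sparse linear bandits.}
The action set~\eqref{eq:actions}, the priced last coordinate, and the splitting
of the divergence between $\cI$ and $\cH$ are due to \citet{hlw20}. They perturb
$s-1$ coordinates together. A pull from $\cH$ then contributes order
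$s\kappa^2\epsilon^2$ to the divergence, so their two-point test forces only
order $1/(s\kappa^2\epsilon^2)$ such pulls. \citet{jzj22} discovered that order
$1/(\kappa^2\epsilon^2)$ pulls are needed, and our $\epsilon$ in
Corollary~\ref{cor:main} is theirs whenever the bound is $M/24$. They also perturb
order $s$ coordinates. To tolerate a divergence of order $s$, they symmetrize the
algorithm, following~\cite{sjr17}, and gain a factor $e^{\Omega(s)}$ by counting
candidate supports. In our proof a pull from $\cH$ contributes exactly
$\kappa^2\epsilon^2/2$, so there is no loss to make up.

Algorithms that attain the data-poor and data-rich rates simultaneously, when
optimal actions are sparse, were given by \citet{hld21} for Bayesian regret and by
\citet{sfn25} for worst-case regret. The latter paper cites~\cite{jzj22} for the
data-poor lower bound.

\paragraph{Coordinatewise lower bounds.}
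Comparing a uniformly placed good arm with an instance that has none, through
Pinsker's inequality, is the method of \citet{acfs02}. Testing one component while
averaging over the others is the principle of Assouad's lemma~\cite{assouad83}.
The two have been combined for products of bandit problems with one good arm per
block, as in \citet{abl14} and in the $\sqrt{sdn}$ bound of
\citet[Theorem~24.3]{ls20}. These are the arguments closest to ours. Their
instances have no costly informative actions, and our sampling with replacement
takes the place of their blocks.

\paragraph{Adaptive sensing.}
\citet{acd13} bound the error of support recovery by coordinatewise tests, and
control the divergences by summing the squared entries of the measurement vectors,
as we do in Step~1. Their prior has independent Bernoulli coordinates and must be
conditioned to meet a fixed sparsity level. Independent spike locations meet it
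automatically.

\section{The scale of \texorpdfstring{$\kappa$}{kappa}}
\label{sec:scale}

We verify the equalities in Remark~\ref{rem:match}. They are not used in
Theorem~\ref{thm:main} or Corollary~\ref{cor:main}. The uniform distribution on
$\cH$ shows that $H_*^2$ and $\Cmin^{-1}$ are at most $\kappa^{-2}$. If the
middle term attains the minimum, then
\[
Bs^2n^2/\kappa^2=L^3\le Bn\cdot sdn,
\]
so $s/d\le\kappa^2$. Every action then satisfies
$\frac1{d-1}\sum_{j<d}a_j^2\le\kappa^2$, so for every $\mu$ some $j$ has
$Q(\mu)_{jj}\le\kappa^2$. Hence $\lambda_{\min}(Q(\mu))\le\kappa^2$. When
$Q(\mu)$ is invertible, the Cauchy--Schwarz inequality also gives
$(Q(\mu)^{-1})_{jj}\ge1/Q(\mu)_{jj}\ge\kappa^{-2}$. Thus
$H_*^2=\Cmin^{-1}=\kappa^{-2}$. \qed

\end{document}
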